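# A Short Proof of the Training and Test Bounds for Pruned Biased Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier pretrained on biased data puts weight on spurious features, and pruning it on the same data need not remove that weight. Park, Lee, Lee and Ye formalized this effect through a pair of training and test error bounds. Their proof combines Hoeffding's inequality with a detailed study of the pretraining dynamics. How much of that study does the theorem require? We show that a single sign suffices: a weight equal to zero has positive velocity, so a positive weight never reaches zero. Together with the classical exponential-moment argument, which we give in full, this proves the theorem in two short steps. The proof removes a factor of 2 from both bounds, allows every positive initialization, and accounts for ties. Separately, a conserved quantity recovers the explicit rates of the original analysis in a few lines.

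## 1. Introduction

A feature can predict the label during training and be useless at test time. The main theorem of Park et al. [1, Theorem 1] describes how such features affect pruning in a linear model. It makes three assertions:

1. Over a finite pretraining period, the ratio of each spurious weight to the invariant weight is bounded below by a positive constant.
2. The training and test errors of a randomly pruned classifier satisfy explicit exponential bounds.
3. There is a gap between these bounds, because retaining spurious weights lowers only the training bound.

Most of the proof in [1], the only earlier proof we know of, concerns the weight ratio. It factorizes the loss, locates the equilibrium of the spurious weights, and deduces positivity from monotone convergence. To obtain a lower bound, it then integrates differential inequalities, one of them through $\tanh^{-1}$, applies the mean value theorem, and passes to the limit of perfect bias. The error bounds come from a symmetry argument over the two labels and the two-sided Hoeffding inequality.

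Our proof has two steps. **(1)** We examine the gradient only where a weight vanishes. There independence gives its sign at once, so no formula for the loss, equilibrium or integration is needed. **(2)** We bound the error pointwise by an exponential of the margin, and estimate the second derivative of the logarithm of its mean. No concentration inequality and no result of [1] is invoked.

The second step is classical. The simplification lies in the first step and in the direct passage from error to margin. For readers who also want the explicit rates of [1, Proposition 1], we derive them from a conservation law. That derivation is not used in the proof of the theorem.

## 2. Related works

**Spurious correlations and subnetworks.** The data model appears in Zhang et al. [2], who compare a sparse classifier with a purely spurious one. Park et al. [1] analyze random masks on pretrained weights in this model. Theorems 1 and 2 and the rates in Proposition 1 below are their results, in slightly stronger form.

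**Pretraining dynamics.** Nagarajan et al. [3, Appendix B.3] study gradient flow under exponential loss with one spurious feature and zero initialization. The analysis in [1] treats arbitrarily many spurious features. Our first step is an elementary instance of a standard principle, associated with Nagumo [4]: a flow cannot leave a region through a boundary on which it points inward.

**Exponential error bounds.** Our second step uses the method of Chernoff [5] and Hoeffding [6]. Differentiating the logarithmic moment generating function twice is a textbook route to Hoeffding's lemma [7, Lemma 1.8]. A masked linear classifier is also a weighted vote with missing votes, for which Li, Yu and Zhou [8] prove closely related error bounds.

## 3. Theoretical insights

### 3.1. Problem setup

We use the model of [1], with index $0$ for the invariant feature and indices $i=1,\dots,D$ for the spurious features. For a label $Y\in\{-1,1\}$ and an input $\boldsymbol X\in\{-1,1\}^{D+1}$, put $\xi_j=YX_j$. In the environment with parameter $q$, we have $\xi_0=1$, while $\xi_1,\dots,\xi_D$ are independent signs with $P(\xi_i=1)=q$. Expectation in this environment is written $\mathbb E_q$. The training environment has $q=p\in(\frac12,1]$, and the test environment has $q=\frac12$.

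**Pretraining.** As in [1, Proposition 1], the weights follow the gradient flow of the exponential loss:

$$
\dot{\boldsymbol w}=-\nabla L(\boldsymbol w),\qquad L(\boldsymbol w)=\mathbb E_p\big[e^{-\boldsymbol w\cdot\boldsymbol\xi}\big],\qquad w_j(0)>0\quad(0\le j\le D). \tag{1}
$$

The solution exists for all $t\ge0$, since $L$ is smooth and $|\dot w_j|\le L(\boldsymbol w(t))\le L(\boldsymbol w(0))$. The weight ratios are $\alpha_i(t)=w_i(t)/w_0(t)$. Park et al. also assume $w_i(0)<\frac12\log\frac p{1-p}$, which Theorems 1 and 2 below do not need.

**Pruning.** The masks $m_j\sim\mathrm{Bern}(\pi_j)$ are independent of each other and of the data. The error of the pruned classifier is

$$
\ell_q(\boldsymbol\pi)=\tfrac12\,\mathbb E_q\Big[1-Y\operatorname{sgn}\big(\boldsymbol w(t)\cdot(\boldsymbol X\odot\boldsymbol m)\big)\Big], \tag{2}
$$

where $\odot$ is the coordinatewise product and the expectation includes the masks. Any convention $\operatorname{sgn}(0)\in[-1,1]$ is allowed.

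### 3.2. Training and test bounds

**Theorem 1.** (Training and test bound) *Fix $p\in(\frac12,1]$ and $T<\infty$, and let $\boldsymbol w$ solve (1). There is $c>0$ such that $\alpha_i(t)\ge c$ for all $i$ and all $t\in[0,T]$. For every such $t$, every $\boldsymbol\pi\in[0,1]^{D+1}$ and every $q\in[\frac12,1]$,*

$$
\ell_q(\boldsymbol\pi)\le B_q:=\exp\left(-\frac{2\big(\pi_0+(2q-1)\sum_{i=1}^D\alpha_i(t)\pi_i\big)^2}{1+4\sum_{i=1}^D\alpha_i(t)^2}\right). \tag{3}
$$

*In particular, the training error is at most $B_p$, and the test error is at most*

$$
B_{1/2}=\exp\left(-\frac{2\pi_0^2}{1+4\sum_{i=1}^D\alpha_i(t)^2}\right). \tag{4}
$$

*Moreover, $B_p<B_{1/2}$ unless $\pi_1=\dots=\pi_D=0$, in which case the bounds coincide.*

The proof is in Appendix A.1. The bounds stated in [1] are $2B_p$ and $2B_{1/2}$, so they follow, with the same gap up to this factor. As in [1], the gap is between the bounds. The errors themselves can agree: both vanish if $\pi_0=1$ and $\sum_i\alpha_i(t)<1$.

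Because (3) holds for every $q\ge\frac12$, it also covers the debiased environment $\eta$ of [1]. There each spurious coordinate is generated independently given $Y$. With probability $\phi$ it is set to $-Y$. Otherwise it equals $Y$ with probability $p^\eta\in(\frac12,1]$.

**Theorem 2.** (Mixture environment) *Suppose that in environment $\eta$ each spurious feature agrees with the label with probability at least $\frac12$. Then $0\le\phi\le1-\frac1{2p^\eta}$, and the error in $\eta$ is at most $B_{(1-\phi)p^\eta}$. At $\phi=1-\frac1{2p^\eta}$, this is the test bound (4).*

## 4. Conclusion

The training and test bounds use only the positivity and continuity of the pretrained weights. Positivity holds because the signed features $\xi_j$ are independent and have positive means. Once this is observed, the main theorem of [1] follows from one exponential-moment estimate.

---

# Appendix

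Section A.1 contains the entire proof of the main theorem, and Section A.2 deduces Theorem 2. Section A.3 supplies explicit rates and is not used by either proof.

## A. Proofs

### A.1. Proof of Theorem 1

**Step 1: the weights stay positive.** By (1), $\dot w_j=\mathbb E_p[\xi_je^{-\boldsymbol w\cdot\boldsymbol\xi}]$ for $0\le j\le D$. When $w_j=0$, the exponential does not involve $\xi_j$, so independence gives

$$
\dot w_j=\mathbb E_p[\xi_j]\,L(\boldsymbol w)>0 .
$$

A function that starts positive has derivative at most $0$ at its first zero, so $w_j$ has no zero. The ratios $\alpha_1,\dots,\alpha_D$ are therefore positive and continuous on $[0,T]$, and have a common lower bound $c>0$.

**Step 2: the error bound.** Fix $t$. The margin $Y\,\boldsymbol w\cdot(\boldsymbol X\odot\boldsymbol m)$, divided by $w_0>0$, is

$$
S=\tfrac12+\sum_{j=0}^DU_j,\qquad U_0=m_0-\tfrac12,\qquad U_i=\alpha_im_i\xi_i .
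$$

The $U_j$ are independent, with $U_0^2=\frac14$ and $U_i^2\le\alpha_i^2$. Put

$$
\mu=\mathbb E_qS=\pi_0+(2q-1)\sum_{i=1}^D\alpha_i\pi_i\ge0,\qquad v=\tfrac14+\sum_{i=1}^D\alpha_i^2 .
$$

The function $K(\lambda)=\log\mathbb E_qe^{-\lambda S}$ has $K(0)=0$ and $K'(0)=-\mu$. By independence, $K(\lambda)=-\lambda/2+\sum_j\log\mathbb E_qe^{-\lambda U_j}$. Since $(\log g)''=g''/g-(g'/g)^2\le g''/g$ for smooth $g>0$,

$$
K''(\lambda)\le\sum_{j=0}^D\frac{\mathbb E_q[U_j^2e^{-\lambda U_j}]}{\mathbb E_q[e^{-\lambda U_j}]}\le v .
$$

Hence $K(\lambda)\le-\mu\lambda+v\lambda^2/2$. The loss in (2) vanishes when $S>0$ and never exceeds $1$, so it is at most $e^{-\lambda S}$ for every $\lambda\ge0$. Taking $\lambda=\mu/v$ gives

$$
\ell_q(\boldsymbol\pi)\le e^{K(\mu/v)}\le e^{-\mu^2/(2v)}=B_q .
$$

Finally, $v$ does not depend on $q$. The mean $\mu\ge0$ is strictly increasing in $q$ if some $\pi_i>0$ with $i\ge1$, and is constant otherwise. This gives the comparison of $B_p$ with $B_{1/2}$. ∎

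### A.2. Proof of Theorem 2

Environment $\eta$ is the environment with parameter $q=(1-\phi)p^\eta$. The hypothesis $q\ge\frac12$ is equivalent to $\phi\le1-\frac1{2p^\eta}$, and equality corresponds to $q=\frac12$. Apply (3). ∎

### A.3. Dynamics of the weight ratio

Under the initialization assumed in [1], the constant $c$ can be made explicit and independent of $p$ and $D$. Write

$$
h(x)=pe^{-x}+(1-p)e^x,\qquad H=\prod_{i=1}^Dh(w_i(0)),\qquad b=\tfrac12\log\frac p{1-p},
$$

with $b=\infty$ if $p=1$. Then $h''=h>0$, and $h'$ is negative exactly on $(-\infty,b)$.

**Proposition 1.** *Let $\boldsymbol w$ solve (1), with $w_i(0)<b$ for $1\le i\le D$. Then each $e^{w_0}h'(w_i)$ is constant in time, $H\le1$, and for all $t\ge0$,*

$$
[4p(1-p)]^{D/2}\,t\le e^{w_0(t)}-e^{w_0(0)}\le Ht,\qquad
\alpha_i(t)\ge\frac{w_i(0)}{\log\big(e^{w_0(0)}+Ht\big)}. \tag{5}
$$

*If $p<1$, then $w_0\to\infty$, $w_i\to b$ and $\alpha_i\to0$ as $t\to\infty$.*

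*Proof.* Independence gives $L=e^{-w_0}\prod_ih(w_i)$, so $\dot w_0=L$ and $\dot w_i=-Lh'(w_i)/h(w_i)$. Using $h''=h$,

$$
\frac d{dt}\big[e^{w_0}h'(w_i)\big]=e^{w_0}\big(Lh'(w_i)+h(w_i)\dot w_i\big)=0 .
$$

Thus $h'(w_i)$ stays negative, so $w_i$ increases and remains below $b$. It follows that

$$
2\sqrt{p(1-p)}\le h(w_i(t))\le h(w_i(0))\le h(0)=1,
$$

where the first inequality is AM–GM. Integrating $\frac d{dt}e^{w_0}=\prod_ih(w_i)$ gives the first part of (5). The second part follows because $w_i(t)\ge w_i(0)$.

If $p<1$, then (5) forces $w_0\to\infty$. The conservation law now gives $h'(w_i)\to0$, so $w_i\to b$ and $\alpha_i\to0$. ∎

The proposition has three consequences under this initialization.

**(1)** In Theorem 1 one may take $c=\min_iw_i(0)/\log(e^{w_0(0)}+T)$.

**(2)** Since $h(w_i(0))\le pe^{-w_i(0)}+\sqrt{p(1-p)}$, (5) implies both bounds on the invariant weight in [1, Proposition 1].

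**(3)** As $p\to1$, we have $H\to\exp(-\sum_iw_i(0))$, and (5) becomes the limiting lower bound on the weight ratio obtained in [1].

## References

[1] G. Y. Park, S. Lee, S. W. Lee and J. C. Ye. Training debiased subnetworks with contrastive weight pruning. *CVPR*, 2023. arXiv:2210.05247.

[2] D. Zhang, K. Ahuja, Y. Xu, Y. Wang and A. Courville. Can subnetwork structure be the key to out-of-distribution generalization? *ICML*, 2021. arXiv:2106.02890.

[3] V. Nagarajan, A. Andreassen and B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. *ICLR*, 2021. arXiv:2010.15775.

[4] M. Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proceedings of the Physico-Mathematical Society of Japan*, 24:551–559, 1942.

[5] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

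[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] P. Rigollet and J.-C. Hütter. *High-Dimensional Statistics*. arXiv:2310.19244, 2023.

[8] H. Li, B. Yu and D. Zhou. Error rate bounds in crowdsourcing models. arXiv:1307.2674, 2013.
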